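# Capacity Allocation in Flexible Production Networks: Priority Calendars with Bounded Expected Debt

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flexible production network can meet a set of fill rate targets if and only if its capacities satisfy the expected cut conditions of Lyu et al. (2019). Their policy draws a priority list at random from a pool, and reaches the targets as the pool grows without limit. How many lists does a network really need, and must they be random? For a known demand distribution with finite positive means, we show that the same conditions are equivalent to the existence of a *deterministic* calendar of priority lists under which no product's cumulative expected deliveries ever lag its target by more than one period's mean demand. The first $T$ lists therefore miss each fill rate target by at most $1/T$. This holds for any number of products, any network and any correlation among demands, and the constant 1 is the best possible for every $T$.

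The earlier bounds that we know of grow with the number of products, and we show that the debt policy of Lyu et al. can miss a target by order $1/\sqrt T$. We also construct a lottery over calendars that meets the targets in every period, and whose every realization misses them by $O(\log(2k)/k)$ on every window of $k$ periods.

*Key words:* Production Networks; Process Flexibility; Fill Rate Targets; Priority Lists; Polymatroids

## 1. Introduction

When several products share a network of plants, a shortage forces the planner to decide who is served first. A priority list is a simple way to make this decision. It can be announced before demand is known, and it is executed by a maximum flow computation. One list is rarely enough, however, because the same products then bear the shortages in every period.

Lyu et al. (2019) determined when a mixture of lists can deliver given fill rates. Their main theorem states that a family of expected cut conditions is necessary and sufficient for the targets to be attainable. For sufficiency they run a *max-flow debt* (MFD) policy on $T$ demand samples, store the $T$ lists that it uses, and draw one of them at random. The targets are met as $T\to\infty$. In a sparse network with $n$ products, whose capacities and mean demands are of order one, their analysis bounds the fill rate shortfall by $O(\sqrt{n\log T/T})$.

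This bound is informative only when there are more lists than products. A firm with a thousand products and a weekly schedule has just 52 lists in a year. We therefore ask: **If the network has enough capacity, how closely can a short, fixed schedule of priority lists meet the target of every product?**

We determine the worst-case answer exactly. Throughout, unmet demand and unused capacity are lost, and a fill rate is expected deliveries divided by expected demand. Our contributions are as follows.

(1) We strengthen the main theorem of Lyu et al. Their conditions hold if and only if there is one deterministic calendar whose fill rates over the first $t$ periods are at most $1/t$ below target, for all products and all $t$ (Theorem 1). Given the expected maximum flow values, a calendar for $T$ periods is computed with at most $n^2T$ submodular function minimizations.

(2) We show that the constant cannot be reduced, even for a single $T$ and even if the lists may have unequal probabilities (Proposition 1). When the targets have slack $\delta$, the worst-case number of lists needed to attain them is exactly $\lceil 1/\delta\rceil$ (Corollary 1).

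(3) We construct a lottery over calendars that attains the targets in each single period. Each of its realizations has shortfall at most $(1+20\log_2k)/k$ on every window of $k$ consecutive periods (Theorem 3).

(4) We show that a sharper analysis of the MFD policy cannot give these guarantees: its shortfall can be of order $1/\sqrt T$ (Proposition 2). We also show that for in-stock probability targets, no vanishing bound independent of $n$ exists (Proposition 4).

(5) We extend the first result to networks and demands that change over time, and to distributions known only through samples (Propositions 5 and 6).

Section 2 discusses earlier work. Section 3 presents the model, the main results and the allocation policies. Section 4 contains the comparisons and Section 5 the extensions. Section 6 concludes. The proofs are in the Appendix.

## 2. Literature Review

Our work belongs to the literature on pooled capacity with individual service targets, in the flexible networks of Jordan and Graves (1995). Alptekinoğlu et al. (2013) studied priority policies for a single pool under in-stock probability (Type-I) targets. Zhong et al. (2018) characterized the attainable fill rates (Type-II targets) for a single pool, using the approachability theorem of Blackwell (1956). Largest-debt-first rules had appeared earlier in wireless scheduling (Hou et al. 2009). Lyu et al. (2019) treated general networks, and we use their model and their polymatroid formulation. Jiang et al. (2023) proved the optimality of a randomized rationing policy for a much wider class of service constraints, including both types. Our concern is how much can be achieved with a given finite number of lists.

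General results on approximating a point of a polytope by an average of $T$ vertices also apply to this question. They improve on the bound of Lyu et al. as follows.

| Method | Fill rate shortfall with $T$ equally weighted lists |
|---|---|
| Sampling or mirror descent (Barman 2015, Mirrokni et al. 2017) | $O(\sqrt{\log n/T})$ |
| Discrepancy theory, for $T\le n$ (Reis and Rothvoss 2022) | $O(\sqrt{\log(2n/T)/T})$ |
| Carathéodory's theorem, with the $n$ lists sequenced as in Tijdeman (1980) | $O(n/T)$ |
| This paper | at most $1/T$ |

Kletti et al. (2022) used an approach of the third kind for repeated rankings. Harvey and Samadi (2014) obtained order $1/T$ for general point sets, with a factor that grows with the dimension. To our knowledge, no earlier bound for flexible networks tends to zero uniformly in $n$.

Our proofs draw on the literature on rounding. In the chairman assignment problem (Tijdeman 1980), one unit is assigned per period so that cumulative assignments follow prescribed shares. Liu and Reis (2025) solved a weighted version, and Gölz et al. (2022) gave a cumulative rounding for bipartite graphs. Arndt et al. (2026) and Bérczi et al. (2026) studied related discrepancy questions for matroid bases. Murota and Tamura (2023) proved Shapley–Folkman bounds for rounding to the lattice points of discrete convex sets. We must instead round to the *vertices* of an arbitrary real base polytope, since only vertices correspond to lists. Each coordinate may then take exponentially many values.

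The closest technical precursors are the unsplittable flow theorems of Dinitz et al. (1999) and Morell and Skutella (2020). Suppose that each period has one indivisible lot, which goes to one of several eligible products. Their theorems then bound one side of the cumulative error by the largest lot (see Liu and Reis 2025, Section 2). The walk in our Algorithm 1 adapts their alternating cycles, and our bound at the end of the horizon is in the spirit of Lenstra et al. (1990). The new step is to run such a walk on the tied classes of partially decided lists, which carries the method over to all submodular functions.

Theorem 3 combines these tied classes with the dimension count of Beck and Fiala (1981) and the unbiased steps of Gandhi et al. (2006). Keeping a sparse set of prefix constraints to get an error logarithmic in the horizon is a known device (Bohus 1990, Bansal and Kulkarni 2015, Bérczi et al. 2026). We arrange the constraints so that the error depends only on the length of the window.

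## 3. Model Formulation and Capacity Allocation

We first recall the model. We then state the strengthened characterization and describe the policies behind it.

### 3.1. Problem Definition and Transformation

There is a set $\mathcal I$ of $n$ products and a finite set $\mathcal J$ of plants. Plant $j$ has finite capacity $S_j\ge0$ in each period. For $U\subseteq\mathcal I$, let $\Gamma(U)$ be the set of plants that can make some product in $U$. For a vector $z$, write $z(U)=\sum_{i\in U}z_i$.

The demand in each period is distributed as a nonnegative random vector $X$, with $\mu_i=\mathbf E[X_i]\in(0,\infty)$. Unless stated otherwise, we assume no independence across products or periods. Product $i$ has a fill rate target $\beta_i\in(0,1]$.

The most that can be delivered to the products in $U$, and its expectation, are
$$f(U\mid X)=\min_{V\subseteq U}\{S(\Gamma(V))+X(U\setminus V)\},\qquad F(U)=\mathbf E[f(U\mid X)].$$
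Theorem 1 of Lyu et al. (2019) states that some allocation policy attains all the targets if and only if
$$F(U)\ \ge\ \sum_{i\in U}\beta_i\mu_i\qquad\text{for all }U\subseteq\mathcal I. \tag{1}$$

A *priority list* $L$ is an ordering of $\mathcal I$. It delivers as much as possible to its first product, then as much as possible to its second, and so on. We use two classical facts (Megiddo 1974; see also Lyu et al. 2019, Lemmas 3 and 5).

- The function $f(\cdot\mid X)$ is nondecreasing and submodular, and vanishes on $\emptyset$. Hence the same is true of $F$.
- If $P$ is the set of products that precede $i$ in $L$, then $i$ receives $f(P\cup\{i\}\mid X)-f(P\mid X)$.

The expected delivery to product $i$ under $L$ is therefore
$$v_i(L)=F(P\cup\{i\})-F(P).$$
For any submodular $F$ with $F(\emptyset)=0$, these vectors $v(L)$ are the vertices of the *base polytope* (Edmonds 1970)
$$\mathcal B(F)=\{y\in\mathbb R^{\mathcal I}:\ y(U)\le F(U)\text{ for all }U,\ \ y(\mathcal I)=F(\mathcal I)\}.$$

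The *priority range* of product $i$ is its expected gain from being first rather than last:
$$r_i=F(\{i\})-\big[F(\mathcal I)-F(\mathcal I\setminus\{i\})\big].$$
In a production network, $0\le r_i\le F(\{i\})\le\mu_i$.

A *calendar* is a finite or infinite sequence of lists $L_1,L_2,\dots$, fixed before any demand is seen. Its fill rate for product $i$ over the first $t$ periods is
$$\phi_i(t)=\frac1{t\mu_i}\sum_{s=1}^tv_i(L_s).$$
This is also the single-period fill rate obtained by drawing one of $L_1,\dots,L_t$ uniformly at random. A calendar can thus serve either as a schedule or as the pool of lists in the policy of Lyu et al.

### 3.2. Necessary and Sufficient Conditions

Our main result is that conditions (1) keep the cumulative expected debt of every product bounded at all times.

**THEOREM 1.** *Conditions (1) hold if and only if there is a deterministic infinite calendar such that*
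$$t\beta_i\mu_i-\sum_{s=1}^tv_i(L_s)\ \le\ r_i\qquad\text{for all }i\in\mathcal I\text{ and all }t\ge1. \tag{2}$$
*Such a calendar satisfies $\phi_i(t)\ge\beta_i-1/t$ for all $i$ and $t$. If (1) holds and the values of $F$ are available, then a calendar satisfying (2) for all $t\le T$ can be computed with at most $n^2T$ submodular function minimizations.*

Each minimization takes strongly polynomial time given the values of $F$ (Schrijver 2003, Chapter 45).

Theorem 1 contains the sufficiency result of Lyu et al., because any limit point of the list frequencies in the calendar is a lottery that attains $\beta$. In addition, it uses no randomization, and it gives a guarantee at every finite time that does not depend on the size of the network. The guarantee is sharp.

**PROPOSITION 1.** *Let $n\ge2$ and $T\ge1$. Consider one plant of capacity $n-1$ that serves $n$ products, each with demand exactly 1, so that $r_i=\mu_i=1$.*

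*(i) There are targets satisfying (1) for which every calendar has $\phi_i(T)\le\beta_i-(1-1/n)/T$ for some $i$.*

*(ii) The targets $\beta_i=1-1/n$ satisfy (1). Every lottery over at most $T$ lists, with any probabilities, misses one of them by at least $1/T-1/n$.*

**COROLLARY 1.** *Let $\delta\in(0,1)$, and suppose that (1) holds with $\beta_i+\delta$ in place of each $\beta_i$. Then a uniform lottery over $\lceil1/\delta\rceil$ lists, with repetition allowed, attains $\beta$. For each $\delta$, there is such an instance in which no lottery over fewer lists attains $\beta$.*

For example, with two percentage points of slack, a rotation of 50 lists meets all the targets over each full cycle, in any network.

These results concern policies that apply one list per period. A planner who can average the flows of many lists within a period can meet the targets exactly, but the resulting rule is in general no longer a priority rule.

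### 3.3. Deterministic Anticipative Allocation Policy

We derive Theorem 1 from a rounding theorem in which each period may have its own submodular function. For $t=1,\dots,T$, let $F^t$ be submodular on $\mathcal I$ with $F^t(\emptyset)=0$. Define $v^t(L)$ and $r_i^t$ from $F^t$ as in Section 3.1.

**THEOREM 2.** *For any points $x^t\in\mathcal B(F^t)$, $t=1,\dots,T$, Algorithm 1 below returns lists $L_1,\dots,L_T$ such that, for every product $i$,*
$$\sum_{s=1}^t\big(x_i^s-v_i^s(L_s)\big)\le\max_{s\le t}r_i^s\quad\text{for all }t\le T, \tag{3}$$
$$\Big|\sum_{s=1}^T\big(x_i^s-v_i^s(L_s)\big)\Big|\le\max_{s\le T}r_i^s. \tag{4}$$
*It uses at most $n(n-1)T$ submodular function minimizations.*

The algorithm starts with all products tied in every period and breaks the ties gradually. A *state* specifies two objects for each period $t$:

- an ordered partition $(B_1,\dots,B_p)$ of $\mathcal I$ into nonempty *classes*;
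- a *plan* $y^t\in\mathcal B(F^t)$ with $y^t(B_1\cup\dots\cup B_k)=F^t(B_1\cup\dots\cup B_k)$ for every $k$.

A *tie* is a pair $(t,B)$, where $B$ is a class of period $t$ with at least two members. Product $i$ is *open* in period $t$ if it belongs to a tie of that period. In a state without ties, each partition is a list $L_t$, and $y^t=v^t(L_t)$.

A *direction* is a nonzero array $d=(d_i^t)$ such that $d_i^t=0$ unless $i$ is open in $t$, and $d^t(B)=0$ for every tie $(t,B)$. Its step length is
$$\alpha(d)=\min\frac{F^t(P\cup A)-y^t(P\cup A)}{d^t(A)}. \tag{5}$$
Here the minimum is over all ties $(t,B)$ and all $A\subseteq B$ with $d^t(A)>0$, and $P$ is the union of the classes that precede $B$ in period $t$. A *step along $d$* replaces $y$ by $y+\alpha(d)d$. For one minimizer in (5), it also replaces $B$ by the two consecutive classes $A$ and $B\setminus A$. Lemma 2 in the Appendix shows that the result is again a state.

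To choose directions, we use the bipartite *tie graph*, which joins each tie to its members. The ties of a given product lie in distinct periods. We call the first two of them, or the only one, its *early* ties.

---

**Algorithm 1** Construction of a Priority Calendar

*Input: functions $F^t$ and points $x^t\in\mathcal B(F^t)$, $t=1,\dots,T$.*

1. In each period $t$, set $y^t=x^t$ and use the partition with the single class $\mathcal I$.
2. While a tie exists, do the following.
   - Start a walk in the tie graph at a product of degree one. If there is none, start at any product of positive degree.
   - From a product, move to one of its early ties. From a tie, move to one of its members. Never move back along the edge just used.
   - Stop on reaching a node already visited, and keep the cycle so formed. Otherwise, stop on reaching a new product of degree one, and keep the whole path.
   - Set $d_i^t=1$ if the kept path or cycle moves from product $i$ to a tie of period $t$. Set $d_i^t=-1$ if it moves from a tie of period $t$ to product $i$. Set all other entries to zero.
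   - Take a step along $d$.
3. Return the resulting lists.

---

A product with several ties gives up planned deliveries only when it gains the same amount in one of its first two open periods. Its cumulative plan up to period $t$ therefore cannot fall while two of those $t$ periods remain open. After that, only one period can still change, and this costs at most one priority range.

**Example 1.** We revisit the "Z" network of Lyu et al. A plant of capacity 50 serves product $A$, and a plant of capacity 80 serves both $A$ and $B$. Demands are independent and uniform on $[0,100]$. The targets are 0.96 and 0.90, that is, 48 and 45 units. Here
$$v(A,B)=(50,\ 43\tfrac5{12}),\qquad v(B,A)=(45\tfrac5{12},\ 48),\qquad r_A=r_B=4\tfrac7{12}.$$
Take $T=3$ and $x^t=(48,\ 45\frac5{12})$. In one run of Algorithm 1, two cycles and one path change the three-period plan of $A$ as follows:
$$(48,48,48)\to(50,46,48)\to(50,\,48\tfrac7{12},\,45\tfrac5{12})\to(50,\,50,\,45\tfrac5{12}).$$
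The calendar is $(A,B),(A,B),(B,A)$. Product $A$ is never behind its target. The cumulative expected debts of $B$ are $19/12$, $19/6$ and $1/6$, all below $r_B$. ■

### 3.4. Randomized Policy with Guarantees on Every Window

Theorem 1 measures service from the first period, whereas customers may review it over windows that start at other dates. The next result covers all windows at once and retains exact attainment in each period.

**THEOREM 3.** *If conditions (1) hold, there is a random infinite calendar, drawn independently of demand, with the following properties.*

*(i) $\mathbf E[v_i(L_t)]\ge\beta_i\mu_i$ for every product $i$ and period $t$.*

*(ii) With probability one, for every product $i$, every $k\ge1$ and every set $W$ of $k$ consecutive periods,*
$$k\beta_i\mu_i-\sum_{t\in W}v_i(L_t)\ \le\ (1+20\log_2k)\,r_i .$$

Part (i) for a single period is the sufficiency statement of Lyu et al. Part (ii) adds that the lotteries of different periods can be coupled so that no product has a long run of bad draws. The construction differs from Algorithm 1, and we do not claim that these calendars also satisfy (2).

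## 4. Comparison with Debt Policies and Other Service Measures

Let $Y_i(s)$ be the realized delivery to product $i$ in period $s$, and let
$$q_i(t)=t\beta_i\mu_i-\sum_{s\le t}Y_i(s)$$
be its realized debt. In period $t+1$, the MFD policy ranks the products in nonincreasing order of $q_i(t)^+$. Ties are broken arbitrarily before demand is seen. Its fill rate shortfall over $T$ periods is $\mathbf E[q_i(T)]/(T\mu_i)$.

**PROPOSITION 2.** *In each of the following instances, one fixed list meets all the targets exactly.*

*(i) There is a two-product instance, with demand independent across periods, in which the MFD policy has shortfall at least $1/\sqrt{48T}-1/(2T)$ for every $T$ and every tie-breaking rule.*

*(ii) For every $T$, there is an instance with deterministic demand in which the MFD policy, with a fixed tie-breaking order, has shortfall at least $1/\sqrt{32T}$.*

Algorithm 1 uses the function $F$, whereas the MFD policy needs only the mean demands and the observed samples. In part (ii), however, one sample reveals the whole distribution, so the gap is not due to information alone.

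Realized deliveries still fluctuate with demand. For comparison, let $\Upsilon=\max_iS(\Gamma(\{i\}))$ and $\Lambda=S(\mathcal J)$. Theorem 2 of Lyu et al. bounds $\mathbf E\|q(T)^+/T\|_2^2$ under the MFD policy by $\Upsilon\Lambda(1+\log T)/T$.

**PROPOSITION 3.** *Suppose that demands are independent across periods. Under a calendar satisfying (2), for every $T\ge1$, product $i$ and $\eta\in(0,1)$,*
$$\mathbf E\big\|q(T)^+/T\big\|_2^2\le\frac{2\Upsilon\Lambda}T,\qquad \mathbf P\left(\frac{q_i(T)}T>\frac{r_i}T+\Upsilon\sqrt{\frac{\ln(1/\eta)}{2T}}\right)\le\eta .$$

The order $1/T$ for the mean square is familiar from approachability theory. We record it to show that a calendar achieves this order without any feedback.

Finally, the absence of $n$ from Theorem 1 depends on the service measure. It fails for Type-I service, which is the probability that a product's demand is met in full.

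**PROPOSITION 4.** *For every $T$, there is a network with deterministic demand in which some lottery over lists gives every product Type-I service at least $1/4$, while every lottery over at most $T$ lists gives some product Type-I service zero.*

## 5. Applications

### 5.1. Changing Networks and Insufficient Capacity

Suppose that each period $t$ has its own links, capacities and demand distribution, with finite means $\mu_i^t$. The links and capacities may be random, and are observed together with demand.

**PROPOSITION 5.** *Consider any feasible allocation policy over $T$ periods, even one that knows all future demands. Let $z_i^t$ be its expected delivery to product $i$ in period $t$. There is a deterministic calendar whose expected deliveries to $i$ over the first $t$ periods are at least*
$$\sum_{s\le t}z_i^s-\max_{s\le t}\mu_i^s\qquad\text{for all }i\text{ and all }t\le T.$$

This result does not assume (1). When capacity is insufficient, the planner may choose any attainable compromise, such as the least-squares benchmark in Appendix A of Lyu et al. A calendar then follows it product by product.

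### 5.2. Calendars from Demand Samples

Suppose that $F$ is unknown or expensive to evaluate. Let $\hat F$ be the average of $f(\cdot\mid X)$ over $M$ independent demand samples, so that one value of $\hat F$ costs $M$ maximum flow computations. Let $\kappa>0$ satisfy $f(\{i\}\mid X)\le\kappa\mu_i$ almost surely for all $i$. Such a $\kappa$ exists because capacities are finite.

**PROPOSITION 6.** *Suppose that (1) holds. Let $\epsilon,\eta\in(0,1)$ and $M\ge\kappa^2\ln(n2^n/\eta)/(2\epsilon^2)$. With probability at least $1-\eta$, the construction of Theorem 1, applied to $\hat F$ and the targets $\beta_i-\epsilon$, returns a calendar whose true fill rates satisfy*
$$\phi_i(t)\ge\beta_i-1/t-3\epsilon\qquad\text{for all }i\text{ and all }t\le T.$$

In this bound, the size of the network affects only the amount of offline simulation. It does not affect the number of lists.

## 6. Conclusion

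We have shown that the conditions for attaining fill rate targets in a flexible network also guarantee a deterministic calendar with bounded expected debt. With $T$ priority lists, the worst-case shortfall over all networks is exactly $1/T$. The proof uses only submodularity, so it applies to other allocation problems over polymatroids.

We leave three questions open. The first is whether the logarithm in Theorem 3 is necessary. The second is whether the infinite calendar of Theorem 1, which we obtain by compactness, can be generated efficiently one list at a time. The third is what can be guaranteed when capacity can be stored or demand backlogged.

## Appendix. Technical Proofs

We prove Theorem 2 first and deduce Theorem 1 from it. Lemmas 1 and 2 rest on standard properties of base polytopes and their faces (Fujishige 2005), and we include their short proofs.

### A.1. Base Polytopes and Steps

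**LEMMA 1.** *Let $F$ be submodular with $F(\emptyset)=0$.*

*(i) Any two points of $\mathcal B(F)$ differ in coordinate $i$ by at most $r_i$.*

*(ii) If $b\in\mathbb R^{\mathcal I}$ satisfies $b(U)\le F(U)$ for all $U$, then a point $x\in\mathcal B(F)$ with $x\ge b$ can be found with $n$ submodular function minimizations.*

PROOF. (i) Each $y\in\mathcal B(F)$ satisfies $F(\mathcal I)-F(\mathcal I\setminus\{i\})\le y_i\le F(\{i\})$.

(ii) Start from $x=b$. For each $i$ in turn, increase $x_i$ by $\min_{U\ni i}\{F(U)-x(U)\}$. All inequalities $x(U)\le F(U)$ are preserved. At the end, every product lies in a *tight* set, meaning a set with $x(U)=F(U)$. If $U$ and $V$ are tight, then
$$x(U\cup V)=F(U)+F(V)-x(U\cap V)\ge F(U)+F(V)-F(U\cap V)\ge F(U\cup V),$$
so $U\cup V$ is tight. Hence $\mathcal I$ is tight. ■

**LEMMA 2.** *For any state and direction $d$, we have $0\le\alpha(d)<\infty$, and a step along $d$ produces a state with one more class.*

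PROOF. Since $d\neq0$ and $d$ sums to zero on each tie, it has a positive entry. The minimum in (5) is thus over a nonempty finite family. It is nonnegative because $y^t\in\mathcal B(F^t)$.

Fix a period $t$ with classes $B_1,\dots,B_p$. Put $U_k=B_1\cup\dots\cup B_k$, $U_0=\emptyset$ and $z=y^t+\alpha(d)d^t$. Since $d^t$ sums to zero on every class, $z(U_k)=F^t(U_k)$ for all $k$. Moreover,
$$z(U_{k-1}\cup A)\le F^t(U_{k-1}\cup A)\qquad\text{for all }A\subseteq B_k.$$
This follows from (5) when $d^t(A)>0$, and from the feasibility of $y^t$ otherwise.

For any $U\subseteq\mathcal I$, we therefore have
$$z(U\cap B_k)\le F^t\big(U_{k-1}\cup(U\cap B_k)\big)-F^t(U_{k-1})\le F^t(U\cap U_k)-F^t(U\cap U_{k-1}).$$
The second inequality is submodularity for the sets $U_{k-1}$ and $U\cap U_k$. Summing over $k$ gives $z(U)\le F^t(U)$. Thus $z\in\mathcal B(F^t)$.

Finally, the chosen minimizer $A$ in (5) is neither $\emptyset$ nor $B$, because $d^t(A)>0$. The set $P\cup A$ is tight after the step. The refined partition therefore satisfies the definition of a state. ■

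We use two consequences repeatedly. First, any sequence of steps from the initial state of Algorithm 1 reaches a state without ties after exactly $(n-1)T$ steps. Second, once $i$ is not open in period $t$, it is never open there again, and $y_i^t$ never changes again.

### A.2. Proof of Theorem 2

**LEMMA 3.** *In any state with a tie, the walk in Algorithm 1 is well defined and produces a direction $d$ with the following properties.*

*(i) It is nonzero on at most $n$ ties. On each of them, its nonzero entries are one $+1$ and one $-1$.*

*(ii) If $i$ is open in at least two of the periods $1,\dots,t$, then $\sum_{s\le t}d_i^s\ge0$, with equality when $t=T$.*

PROOF. The walk can make its first move, since it starts at a product of positive degree. It can always leave a tie, since a tie has at least two members. It can always leave a product of degree at least two, since that product has two early ties. The graph is finite, so one of the two stopping events occurs.

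Suppose that the walk stops at a node already visited. The tie graph is simple and the walk never reverses an edge immediately, so the kept part is a simple cycle.

Suppose instead that the walk stops at a new product of degree one. The kept part is then a simple path. Since a product of degree one exists, the starting product also has degree one.

In both cases, each tie on the kept part is entered once and left once, through different members. There are no more ties than products on the kept part. Hence $d$ is a direction and (i) holds.

Now let $i$ be open in at least two of the periods $1,\dots,t$. If $i$ is not on the kept part, all its entries are zero. Otherwise $i$ is not an end of the path, because it has degree at least two. It thus has exactly one entry $+1$ and one entry $-1$. The entry $+1$ belongs to an early tie of $i$, and both early ties lie in periods $1,\dots,t$. So $\sum_{s\le t}d_i^s\in\{0,1\}$, and the sum is $0$ when $t=T$. ■

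PROOF OF THEOREM 2. By Lemmas 2 and 3, the algorithm ends after $(n-1)T$ steps, with $y^t=v^t(L_t)$ for all $t$.

Fix $i$ and $t$, and follow the quantity
$$e=\sum_{s\le t}(y_i^s-x_i^s)$$
through the run. Initially $e=0$. Consider the first state in which $i$ is open in at most one of the periods $1,\dots,t$. Lemma 3(ii) applies to every step taken before this state is reached. So $e\ge0$ in this state, and $e=0$ if $t=T$.

From this state on, at most one term $y_i^s$ of $e$ can change. The vector $y^s$ stays in $\mathcal B(F^s)$, so by Lemma 1(i) the net change in that term is at most $r_i^s$ in absolute value. This proves (3) and (4).

It remains to count the minimizations. Consider a tie $(t,B)$ on which $d$ has entry $+1$ at $g$ and $-1$ at $\ell$. For $A\subseteq B$, we have $d^t(A)>0$ exactly when $g\in A\subseteq B\setminus\{\ell\}$, and then $d^t(A)=1$. The contribution of this tie to (5) is therefore one submodular function minimization. By Lemma 3(i), each step needs at most $n$ of them. ■

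### A.3. Proof of Theorem 1

Suppose that a calendar satisfies (2). Since $v(L_s)\in\mathcal B(F)$, summing (2) over $i\in U$ gives
$$tF(U)\ge t\sum_{i\in U}\beta_i\mu_i-r(U).$$
Dividing by $t$ and letting $t\to\infty$ gives (1).

Conversely, suppose that (1) holds. Lemma 1(ii) gives $x\in\mathcal B(F)$ with $x_i\ge\beta_i\mu_i$ for all $i$. Apply Theorem 2 with $F^t=F$ and $x^t=x$. By (3), the resulting calendar satisfies (2) for all $t\le T$. The number of minimizations is at most $n+n(n-1)T\le n^2T$.

The finite calendars that satisfy (2) up to their own length form a tree under extension. This tree is finitely branching, and we have shown that it has a node at every depth. By König's lemma it has an infinite branch, which is the required calendar.

Finally, dividing (2) by $t\mu_i$ and using $r_i\le\mu_i$ gives $\phi_i(t)\ge\beta_i-1/t$. ■

### A.4. Proof of Theorem 3

Take $x\in\mathcal B(F)$ with $x_i\ge\beta_i\mu_i$ for all $i$. Let $\mathcal H=\{8,16,32,\dots\}$. We first treat a horizon $T=2^H$ with $H\in\mathcal H$. We start from the initial state of Algorithm 1, with $F^t=F$ and $y^t=x$.

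Write $(a,b]=\{a+1,\dots,b\}$, and call $a$ and $b$ its endpoints. A *dyadic interval of height $h$* is an interval $(m2^h,(m+1)2^h]\subseteq(0,T]$, with $m$ an integer. For a *cut* $c\in\{0,\dots,T\}$, put
$$e_i(c)=\sum_{s\le c}(y_i^s-x_i).$$
In a given state, call the cut $c$ *pinned for $i$* if at least one of the following holds.

- **(A)** It is the midpoint of a dyadic interval each of whose halves contains at least 4 open periods of $i$.
- **(B)** It is an endpoint of a dyadic interval of some height $h\in\mathcal H$ that contains at least $2h$ open periods of $i$.

Open periods only disappear. So a cut that is pinned in some state was pinned in all earlier states.

*Step 1: There is a direction that preserves the pinned cuts.* Suppose that a tie exists. Let $o_i$ be the number of open periods of $i$, and let $N=\sum_io_i$. A product with $o_i=0$ has no pinned cut. Consider a product with $o_i>0$.

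The dyadic intervals containing at least 4 of its open periods form a rooted tree, possibly empty. The leaves of this tree are disjoint, so there are at most $o_i/4$ of them. Cuts of type (A) correspond to nodes with two children, and there are no more such nodes than leaves.

For each $h\in\mathcal H$, at most $o_i/(2h)$ intervals qualify in (B). The number of cuts of type (B) is therefore at most
$$\sum_{h\in\mathcal H,\ h\le H}\frac{o_i}h<\frac{o_i}4.$$

In total, there are fewer than $N/2$ pairs $(i,c)$ with $c$ pinned for $i$. On the other hand, there are at most $N/2$ ties. So the arrays that are supported on the open pairs and sum to zero on each tie form a linear space of dimension at least $N/2$. Hence there is a direction $d$ with
$$\sum_{s\le c}d_i^s=0\qquad\text{whenever }c\text{ is pinned for }i. \tag{6}$$

*Step 2: The random step.* The array $-d$ is also a direction satisfying (6). If $\alpha(d)=0$, step along $d$. Otherwise, step along $d$ with probability $\alpha(-d)/(\alpha(d)+\alpha(-d))$, and along $-d$ with the remaining probability. In both cases, the conditional expected change in $y$ is zero.

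Repeat Steps 1 and 2. After $(n-1)T$ steps we obtain a random calendar with
$$\mathbf E[v(L_t)]=x\qquad\text{for all }t\le T. \tag{7}$$
By (6), $e_i(c)=0$ in every state up to and including the first one in which $c$ is not pinned for $i$.

*Step 3: Errors inside one dyadic interval.* Fix a run of the process, and number its states $0,1,2,\dots$. Fix a product $i$ and a dyadic interval $D=(u,w]$ of height $h\in\mathcal H$. Let $\tau$ be the first state in which $D$ contains fewer than $2h$ open periods of $i$.

For $u\le c\le w$, let $\omega(c)$ be the oscillation of $e_i(c)$ over states $0,\dots,\tau$, that is, its maximum minus its minimum. By (B), $\omega(u)=\omega(w)=0$. We claim that if $c$ is the midpoint of a dyadic interval $(a,b]\subseteq D$ of positive height, then
$$\omega(c)\le\max\{\omega(a),\omega(b)\}+3r_i. \tag{8}$$

To see this, let $\sigma$ be the first state in which one half of $(a,b]$ contains at most 3 open periods of $i$. By (A), $e_i(c)=0$ in states $0,\dots,\sigma$. If $\sigma\ge\tau$, then $\omega(c)=0$. Otherwise, $\omega(c)$ equals the oscillation of $e_i(c)$ over states $\sigma,\dots,\tau$.

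Suppose that the half in question is $(a,c]$. From state $\sigma$ on, at most three terms of $e_i(c)-e_i(a)$ change. By Lemma 1(i), each stays in an interval of length $r_i$. Thus $\omega(c)\le\omega(a)+3r_i$. If the half is $(c,b]$, the same argument gives $\omega(c)\le\omega(b)+3r_i$. This proves (8).

Every cut strictly between $u$ and $w$ arises as a midpoint within $h$ successive bisections of $D$. Induction on the level of bisection, using (8), gives $\omega(c)\le3hr_i$. Since $e_i(c)=0$ initially, we have $|e_i(c)|\le3hr_i$ in state $\tau$.

After state $\tau$, fewer than $2h$ of the terms $y_i^s$ with $s\in D$ change, each by a net amount of at most $r_i$. Hence, in the final state, every nonempty interval $(a,b]\subseteq D$ satisfies
$$|e_i(b)-e_i(a)|\le(3m+2)\,h\,r_i, \tag{9}$$
where $m\in\{0,1,2\}$ is the number of its endpoints that lie strictly between $u$ and $w$.

*Step 4: Arbitrary windows.* We show that every window $W\subseteq(0,T]$ of length $k$ satisfies
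$$\Big|\sum_{t\in W}\big(v_i(L_t)-x_i\big)\Big|\le(1+20\log_2k)\,r_i. \tag{10}$$
If $k\le16$, the left side is at most $kr_i$ by Lemma 1(i), and $k\le1+20\log_2k$.

If $k>16$, let $h$ be the least element of $\mathcal H$ with $2^h\ge k$. Then $h\le H$. Also $2^{h/2}<k$, so $h<2\log_2k$. There are two cases.

- If $W$ lies in one dyadic interval of height $h$, then (9) gives the bound $8hr_i$.
- Otherwise $W$ meets exactly two consecutive such intervals. Each of its two pieces has $m\le1$, and (9) gives the bound $10hr_i$.

In both cases (10) follows.

*Step 5: The infinite horizon.* Let $H\to\infty$. For each $t$, the first $t$ lists take finitely many values. By a diagonal argument, there is a subsequence along which their joint law converges for every $t$. The limits are consistent, so they define a law on infinite calendars.

Each instance of (7) or (10) involves finitely many lists and therefore passes to the limit. There are countably many instances of (10), so they hold simultaneously with probability one. Since $x_i\ge\beta_i\mu_i$, both parts of the theorem follow. ■

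### A.5. Proofs of Proposition 1 and Corollary 1

In this network $F(U)=\min\{|U|,n-1\}$. Any targets in $(0,1]$ that sum to $n-1$ therefore satisfy (1). Every list delivers 0 to its last product and 1 to each of the others.

For part (i), take $\beta_1=(1-1/n)/T$ and $\beta_i=1-1/(nT)$ for $i\ge2$. These sum to $n-1$. If product 1 is last in all $T$ periods, its shortfall is $(1-1/n)/T$. Otherwise some other product is last at least once, and its shortfall is at least $1/T-1/(nT)$.

For part (ii), some list has probability at least $1/T$. Its last product has fill rate at most $1-1/T$.

The first claim of Corollary 1 is Theorem 1 for the targets $\beta_i+\delta$, at $t=\lceil1/\delta\rceil$. For the second, let $T=\lceil1/\delta\rceil-1$, so that $T\ge1$ and $1/T>\delta$. Choose $n$ with $1/T-1/n>\delta$, and set $\beta_i=1-1/n-\delta$. The targets $\beta_i+\delta$ satisfy (1). Since $\beta_i>1-1/T$, no lottery over at most $T$ lists attains $\beta$. ■

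### A.6. Proof of Proposition 2

*Part (i).* One plant of capacity 1 serves two products. Let $X_1$ be 0 or 2 with equal probability, let $X_2=1$, and let $\beta_1=\beta_2=1/2$. Then $\mu_1=\mu_2=1$, and the list $(1,2)$ meets both targets exactly. Every list uses the full capacity, so $q_1(t)+q_2(t)=0$.

Let $\xi_t=1-X_1(t)$. These are independent uniform signs. In period $t$, the integer $2q_1$ changes by $\xi_t$ under the list $(1,2)$, and by $+1$ under the list $(2,1)$. Hence $2q_1(T)\ge Z$, where $Z=\sum_{t\le T}\xi_t$.

When $2q_1=-1$, only product 2 has positive debt, so the policy uses $(2,1)$. Hence $2q_1(T)\ge-1$ as well, and so $2q_1(T)\ge Z^+-1$.

We have $\mathbf EZ^2=T$ and $\mathbf EZ^4\le3T^2$. Hölder's inequality gives
$$\mathbf E|Z|\ge\frac{(\mathbf EZ^2)^{3/2}}{(\mathbf EZ^4)^{1/2}}\ge\sqrt{T/3}.$$
By symmetry $\mathbf EZ^+\ge\sqrt{T/12}$. Therefore $\mathbf E[q_1(T)]/T\ge1/\sqrt{48T}-1/(2T)$.

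*Part (ii).* Take $n=T+1$ products and $n$ plants of capacity 1. Plant $j<n$ serves products $j$ and $j+1$, and plant $n$ serves only product $n$. All demands equal 2 and all targets equal $1/2$.

Here $f(U\mid X)=|\Gamma(U)|$. So under any list, each plant supplies its highest-ranked product. In particular, the list $(1,\dots,n)$ meets all targets exactly.

Let the MFD policy break ties in favor of the larger index, including in the first period. For $1\le j<n$, let $h_j(t)$ count the periods among the first $t$ in which $j+1$ precedes $j$. Put $h_0=h_n=0$. Then $q_j=h_j-h_{j-1}$. For $1\le j<n$, the count $h_j$ increases in the next period exactly when
$$(h_{j+1}-h_j)^+\ge(h_j-h_{j-1})^+. \tag{11}$$

Define integers $g_j(t)$ for all $j,t\ge0$ by $g_j(0)=g_0(t)=0$ and
$$g_j(t+1)=\Big\lfloor\frac{g_{j-1}(t)+g_{j+1}(t)}2\Big\rfloor+1\qquad(j\ge1).$$
The right side is nondecreasing in its two arguments, and it increases by 1 when both increase by 1. Induction on $t$ therefore shows that $g_j(t)$ is nondecreasing in $j$, and that $g_j(t+1)-g_j(t)\in\{0,1\}$.

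For $j\ge1$, this increment is 1 exactly when $g_{j+1}(t)-g_j(t)\ge g_j(t)-g_{j-1}(t)$. Both differences are nonnegative, so this is rule (11). A further induction on $t$ gives $h_j(t)=g_j(t)$ whenever $j+t\le n$. In particular, $q_1(T)=g_1(T)$.

Let $\theta_j$ be the time at which a simple symmetric random walk started at $j$ first hits 0. The recursion implies
$$g_j(t+1)\ge\tfrac12\big(g_{j-1}(t)+g_{j+1}(t)\big)+\tfrac12 .$$
By induction on $t$, conditioning on the first move of the walk, $g_j(t)\ge\frac12\mathbf E\min\{\theta_j,t\}$.

The reflection principle and the bound $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$ for $k\ge1$ give
$$\mathbf P(\theta_1>m)=\binom m{\lfloor m/2\rfloor}2^{-m}\ge\frac1{\sqrt{2(m+1)}}\qquad(m\ge0).$$
Hence $q_1(T)\ge\frac T2\,\mathbf P(\theta_1>T-1)\ge\sqrt{T/8}$. Dividing by $T\mu_1=2T$ gives $1/\sqrt{32T}$. ■

### A.7. Proof of Proposition 3

Write $q_i(T)/T=b_i+Z_i$, where $b_i$ is its mean. Then $b_i^+\le\min\{r_i/T,\ \beta_i\mu_i\}$. Since $\mathbf EZ_i=0$,
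$$\mathbf E\big[((b_i+Z_i)^+)^2\big]\le\mathbf E\big[(b_i^++Z_i)^2\big]\le\frac{r_i\beta_i\mu_i}T+\frac1{T^2}\sum_{s\le T}\mathbf E[Y_i(s)^2],$$
where the last step uses independence across periods.

We have $r_i\le\Upsilon$ and $0\le Y_i(s)\le\Upsilon$. Also $\sum_iY_i(s)\le\Lambda$, and $\sum_i\beta_i\mu_i\le F(\mathcal I)\le\Lambda$ by Theorem 1. Summing over $i$ gives the first bound.

The second bound is Hoeffding's inequality for the independent variables $Y_i(1),\dots,Y_i(T)$, together with $b_i\le r_i/T$. ■

### A.8. Proof of Proposition 4

We use the classical shift graph. Let $m=2^T+1$, and let the products be the ordered pairs $(a,b)$ of distinct elements of $\{1,\dots,m\}$. Two products *conflict* if the second entry of one is the first entry of the other.

For each conflicting pair, create a plant of capacity 1 that serves just those two products. Let the demand of each product equal its number of plants. Under a list, a product is then served in full exactly when it precedes every product with which it conflicts.

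Choose a uniformly random set $R\subseteq\{1,\dots,m\}$, and rank first all products $(a,b)$ with $a\in R$ and $b\notin R$. No two of them conflict. So each product is served in full with probability at least $1/4$.

Now suppose that every product is served in full by at least one of $T$ given lists. Let $C_a$ be the set of those lists that fully serve some product with first entry $a$. For $a\ne b$, a list that fully serves $(a,b)$ belongs to $C_a\setminus C_b$. The $m$ sets $C_a$ are thus distinct, which contradicts $m>2^T$. ■

### A.9. Proofs of Propositions 5 and 6

For Proposition 5, let $F^t(U)$ be the expected maximum flow to $U$ in period $t$. This function is nondecreasing and submodular, and $r_i^t\le\mu_i^t$. Any feasible policy satisfies $z^t(U)\le F^t(U)$ for all $U$. Lemma 1(ii) gives $x^t\in\mathcal B(F^t)$ with $x^t\ge z^t$, and the claim follows from (3).

For Proposition 6, there are $n2^{n-1}$ pairs $(i,P)$ with $i\notin P$. For each pair, the increment $f(P\cup\{i\}\mid X)-f(P\mid X)$ lies in $[0,\kappa\mu_i]$ almost surely. By Hoeffding's inequality and a union bound, with probability at least
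$$1-n2^ne^{-2M\epsilon^2/\kappa^2}\ge1-\eta,$$
the sample average of every such increment is within $\epsilon\mu_i$ of its mean.

Assume that this event occurs. Adding the elements of $U$ one at a time gives
$$\hat F(U)\ge F(U)-\epsilon\mu(U)\ge\sum_{i\in U}(\beta_i-\epsilon)\mu_i .$$
Lemma 1(ii) and Theorem 2 therefore apply to $\hat F$. They give lists with
$$\sum_{s\le t}\hat v_i(L_s)\ge t(\beta_i-\epsilon)\mu_i-\hat r_i\qquad\text{for all }i\text{ and }t\le T.$$
On the same event, $\hat r_i\le\hat F(\{i\})\le(1+\epsilon)\mu_i$, and $v_i(L)\ge\hat v_i(L)-\epsilon\mu_i$ for every list $L$. Hence
$$\phi_i(t)\ge\beta_i-2\epsilon-\frac{1+\epsilon}t\ge\beta_i-\frac1t-3\epsilon .\qquad■$$
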